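# On the advantage of the maximum block improvement method over predetermined block orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum block improvement (MBI) method decides at run time which block of variables to update. We ask whether its asymptotic rate can be matched by an order fixed in advance, with full knowledge of the objective but not of the starting point. In general it cannot. For strictly convex quadratics with $d$ blocks and almost every starting point, MBI improves the best predetermined convergence factor per update by at most a factor $d-1$. We prove that this bound is sharp for $d=3$, by examples in which MBI performs bisection. The same mechanism gives a convex quartic in three variables on which MBI converges linearly from an open set, while each predetermined order converges sublinearly from almost every point. For every $d\ge3$ we also find an open set of Hessians at which MBI, from all nearby starting points, is faster than any predetermined order is from almost every nearby point. For suitable open sets of Hessians and starting points, the speed-up is at least $d/2-\epsilon$. The results are applied to best rank-one approximation of tensors.

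**Key words.** maximum block improvement, block coordinate descent, joint spectral subradius, bisection, rank-one tensor approximation

**AMS subject classifications.** 65K05, 65F10, 90C26, 15A69, 37E05

## 1. Introduction

Every block coordinate method needs a rule for choosing the next block. Cyclic rules, such as alternating least squares (ALS), and the usual random rules never look at the iterate. The MBI method of Chen et al. [2] does: it tries all blocks and keeps the best update. Li, Uschmajew, and Zhang [9] proved its local linear convergence at nondegenerate minima and noted that it is unclear how to linearize it. In their experiments its rate was usually somewhat better than that of ALS.

Such an advantage has two possible explanations. MBI may simply discover a good order, which could be computed once and reused. Or it may profit from observing the iterate in a way that no order can imitate. In this paper we show that the second effect exists, and we measure it.

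Standard comparisons of greedy and other rules, such as [7, 10], compare upper bounds. Borodin and Kopecká [1] point this out and ask for a quantitative or category comparison of the actual rates of greedy and cyclic projections. They also construct a greedy sequence that never becomes cyclic. Davis, Mallat, and Avellaneda [3] found chaotic behavior in matching pursuit, including a three-dimensional example that corresponds to $b=-1/2$ in Section 3.2. For general switched linear systems, feedback is known to be able to outperform every fixed switching sequence [13], and Dettmann, Jungers, and Mason [5] limit this gain by a covering argument. We know of no earlier separation of a greedy block rule from all predetermined orders.

Section 2 contains lower bounds for predetermined orders and the bound $d-1$ on the gain. Section 3 treats three variables. There we separate linear from sublinear convergence, prove sharpness, and compute an exact rate in terms of the dilogarithm. Section 4 gives, for every $d\ge3$, separations that survive perturbation of the objective. Section 5 realizes these, and the limiting gain of two, in rank-one approximation.

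**Notation.** Superscripts number blocks and subscripts number iterates. We write $\mathbf 1$ for the all-ones vector, $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$, and $q_A(\mathbf x)=\frac12\|\mathbf x\|_A^2$. "Almost every" refers to Lebesgue measure.

## 2. Predetermined orders and their limits

**2.1. Definitions.** Let $\Phi_i(\mathbf x)$ be the result of minimizing $f$ over block $i$. Near a minimizer $\mathbf x_*$ of a general $C^2$ function with positive definite Hessian, we use the local block minimizers as in [9, Section 3.1]. Small sublevel neighborhoods of $\mathbf x_*$ are then invariant under all $\Phi_i$.

An *order* $(i_1,i_2,\dots)$ generates $\mathbf x_n=\Phi_{i_n}(\mathbf x_{n-1})$. MBI chooses $i_n$ to minimize $f(\mathbf x_n)$, with ties broken arbitrarily. The *rate* of a sequence is
$$\rho=\limsup_{n\to\infty}\|\mathbf x_n-\mathbf x_*\|^{1/n}.$$
For rates $\rho_1<\rho_2<1$, the *speed-up* $\log\rho_1/\log\rho_2$ compares numbers of iterations.

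An order is *predetermined* if it does not depend on $\mathbf x_0$. It may depend on $f$ in any way. Our lower bounds hold for each such order outside a null set of starting points, which depends on the order. By Fubini's theorem, they also hold almost surely for random orders drawn independently of $\mathbf x_0$.

If a set $\Omega$ of orders has $N_n$ distinct initial segments of length $n$, we put $\gamma(\Omega)=\limsup N_n^{1/n}$. A single order has $\gamma=1$.

**2.2. Quadratic functions.** Let $A$ be positive definite, with $d\ge2$ blocks of arbitrary sizes. For $f=q_A$, the map $\Phi_i$ is the $A$-orthogonal projection $P_i$ onto $H_i=\{\mathbf x:(A\mathbf x)^i=0\}$. For a finite word $w$, let $P_w$ be the corresponding product. The joint spectral subradius is
$$\check\rho(A)=\inf_w\|P_w\|_A^{1/|w|}.$$
Repeating $w$ gives rate at most $\|P_w\|_A^{1/|w|}$ from every point. Together with the next statement, this shows that $\check\rho(A)$ is the infimum of the almost-everywhere rates of predetermined orders. The counting arguments in Propositions 2.1 and 2.2 adapt that of [5, Theorem 2].

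**PROPOSITION 2.1.** *For almost every $\mathbf x_0$, all orders in $\Omega$ have rate at least $\check\rho(A)/\gamma(\Omega)$. In particular, MBI has rate at least $\check\rho(A)/(d-1)$ from almost every $\mathbf x_0$.*

*Proof.* Assume $\check\rho>0$, and let $\mathbf x_0$ be standard Gaussian for the $A$-inner product. If $|w|=n$ and $\mathbf v$ is a leading right singular vector of $P_w$, then $\|P_w\mathbf x_0\|_A\ge\check\rho^{\,n}|\langle\mathbf v,A\mathbf x_0\rangle|$. Hence $\|P_w\mathbf x_0\|_A\le\theta^n$ has probability at most $(\theta/\check\rho)^n$. For $\theta<\check\rho/\gamma$ these probabilities are summable over all initial segments, and the Borel–Cantelli lemma applies.

MBI never updates the same block twice in succession before reaching $0$. Its sequences are therefore generated by a set of orders with $\gamma=d-1$. ∎

**2.3. Nonlinear functions.** From now on all blocks are scalar. Put
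$$a(A)=\min_{i\ne j}\frac{|a_{ij}|}{\sqrt{a_{ii}a_{jj}}}.$$

**PROPOSITION 2.2.** *Let $f$ be $C^2$, with $\nabla f(\mathbf x_*)=0$ and positive definite Hessian $A$ at $\mathbf x_*$. For almost every $\mathbf x_0$ near $\mathbf x_*$, all orders in $\Omega$ have rate at least $(a(A)/\gamma(\Omega))^{1/(d-1)}$.*

*Proof.* Assume $a=a(A)>0$ and $\mathbf x_*=0$, and rescale the variables so that $a_{ii}=1$. The map $\Phi_i$ replaces $x^i$ by a $C^1$ function $g_i$ of the other variables, with $\partial_jg_i(0)=-a_{ij}$. Choose a cube around $0$ on which all $|\partial_jg_i|\ge a/2$, and a sublevel neighborhood $U$ inside it. Given $0<a'<a$, let $U'$ be a smaller sublevel neighborhood on which all $|\partial_jg_i|\ge a'$.

Fix a word, and let $\mathbf y_n\in\mathbb R^{d-1}$ be $\mathbf x_n$ without its entry $i_n$. Then $\mathbf y_1$ is also $\mathbf x_0$ without entry $i_1$. If $i_{n+1}=i_n$, then $\mathbf y_{n+1}=\mathbf y_n$. Otherwise, with $i=i_n$ and $j=i_{n+1}$, the map $\mathbf y_n\mapsto\mathbf y_{n+1}$ replaces $x^j$ by $g_i(\mathbf y_n)$ and permutes entries. This map is injective by monotonicity in $x^j$, and its Jacobian has modulus $|\partial_jg_i|$. By change of variables, for $n\ge m$,
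$$\operatorname{vol}\{\mathbf x_0\in U:\ \mathbf x_m\in U',\ \|\mathbf x_n\|\le\theta^n\}\le C_m\,(\theta^{d-1}/a')^n,$$
with $C_m$ independent of the word. For $\theta^{d-1}<a'/\gamma$ this is summable over all initial segments. A sequence of rate less than $\theta$ enters $U'$ at some time $m$ and satisfies $\|\mathbf x_n\|\le\theta^n$ for all large $n$. Apply Borel–Cantelli for each $m$, and let $a'\uparrow a$. ∎

For monotone updates a different argument is available. For $0<b\le\frac12$ let
$$\mu(b)=\tfrac12\big(b+\sqrt{b^2+4b}\,\big).$$
Then $\mu^2=b\mu+b$, $\sqrt b<\mu\le1$, and $\mu(\frac12)=1$.

**LEMMA 2.3.** *Let $d=3$ and let $I\ni0$ be an open interval. Suppose that each $\Phi_k$ replaces $x^k$ by $g(x^i,x^j)$, where $g:I^2\to I$ is symmetric and $C^1$ with positive partial derivatives, $g(0,0)=0$, and $\nabla g(0,0)=(b,b)$ with $0<b\le\frac12$. Then, for $\mathbf x_*=0$, each order has rate at least $\mu(b)$ from almost every point of $I^3$.*

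*Proof.* Suppose that $\mathbf x_0$ and $\mathbf x_0+s\mathbf 1$, with $s>0$, both give rate less than $\mu(b)$. Choose $b'<b$ such that $\mu'=\mu(b')$ exceeds both rates. The differences $\mathbf y_n$ of the two sequences have positive entries. Both sequences tend to zero, so from some time $m$ on, each newly updated entry satisfies $y^k\ge b'(y^i+y^j)$.

Give the three entries the time stamps $m,m-1,m-2$, and afterwards stamp each entry with the time of its latest update. Choose $\epsilon>0$ such that $y^j\ge\epsilon(\mu')^{\tau_j}$ at time $m$, where $\tau_j$ is the stamp of entry $j$. This inequality persists. Indeed, at update $n+1$ the other two entries have distinct stamps at most $n$, so
$$y^k\ge\epsilon b'\big((\mu')^n+(\mu')^{n-1}\big)=\epsilon(\mu')^{n+1}.$$
This contradicts the choice of $\mu'$. Thus the Borel set of points with rate less than $\mu(b)$ meets each line parallel to $\mathbf 1$ at most once, and it is null. ∎

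## 3. Three blocks

We call the two coordinates other than the one updated last the *free pair*.

**3.1. Example: bisection as an instance of MBI.** Let $\varphi:\mathbb R\to\mathbb R$ be even, convex, and $C^2$, with $\varphi(0)=0$ and $\varphi>0$ elsewhere. Consider
$$f(\mathbf x)=\frac14\sum_{i<j}(x^i-x^j)^2+\sum_{i=1}^3\varphi(x^i), \tag{3.1}$$
whose unique minimizer is $0$. Let $\mathcal O$ be the open set of points at which the first MBI choice is unique and leaves a free pair with negative product.

**THEOREM 3.1.** *The set $\mathcal O$ contains $(s,-s,3s)$ for all $s>0$. Every MBI sequence starting in $\mathcal O$ satisfies*
$$\|\mathbf x_n\|_\infty\le2^{2-n}\|\mathbf x_0\|_\infty .$$
*Each predetermined order has rate at least $\mu(b)$ from almost every point, where $b=1/(2+2\varphi''(0))$. In particular, if $\varphi''(0)=0$, as for $\varphi(s)=s^4$, each predetermined order has rate $1$ from almost every point.*

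*Proof.* The block update is $x^k=\psi((x^i+x^j)/2)$, where $\psi=(\mathrm{id}+\varphi')^{-1}$ is odd and $0<\psi'\le1$. Lemma 2.3 gives the lower bound. Rates cannot exceed $1$, since the sublevel sets are bounded.

Minimizing (3.1) over one variable, with the others equal to $y$ and $z$, gives the value
$$M(y,z)=\tfrac38(y-z)^2+\varphi(y)+\varphi(z)+\hat\varphi\big(\tfrac{y+z}2\big),$$
where $\hat\varphi(u)=\min_s\{\frac12(s-u)^2+\varphi(s)\}$. The function $\hat\varphi$ is even and convex with $\hat\varphi(0)=0$, and $\varphi$ is strictly increasing on $[0,\infty)$. Hence $M(s,-s)<M(\pm s,3s)$, which proves the first claim.

Now suppose that the free pair has nonpositive product. By symmetry it is $(p,-q)$ with $p\ge q\ge0$, and the third coordinate $z$ lies in $[0,(p-q)/2]$. If $p>q$, then
$$|p-z|\ge|q+z|,\qquad \varphi(p)>\varphi(q),\qquad |p+z|\ge|z-q|.$$
Therefore $f(\mathbf x)\ge M(p,z)>M(-q,z)$, and MBI must update the coordinate holding $p$. If $p=q>0$, then $z=0$, MBI updates one of the free coordinates, and the two choices are symmetric.

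The new free pair is thus $(-q,z)$. Its product is again nonpositive, and $q+z\le(p+q)/2$. Since $\|\mathbf x\|_\infty\le p+q$, induction completes the proof. ∎

In other words, the free pair brackets the solution. The third coordinate is a damped midpoint, and MBI discards the endpoint that has the same sign as this midpoint. An arbitrarily flat $\varphi$ is enough to reveal that sign.

**3.2. Exact rates for quadratics.** For quadratic $\varphi$, the function (3.1) is a multiple of $q_{A_b}$, where
$$A_b=(1+b)I-b\,\mathbf 1\mathbf 1^T\in\mathbb R^{3\times3}.$$
We allow the whole range $-1<b<\frac12$, $b\neq0$, in which $A_b$ is positive definite. For $0<b<\frac12$ put
$$h(b)=\frac{1}{\log\frac{1-b}{b}}\int_b^{1-b}\frac{-\log(1-u)}{u}\,du=\frac{\operatorname{Li}_2(1-b)-\operatorname{Li}_2(b)}{\log\frac{1-b}{b}}.$$

**THEOREM 3.2.** *The following hold for $f=q_{A_b}$.*

(i) *We have $\check\rho(A_b)=\mu(b)$ for $b>0$ and $\check\rho(A_b)=\sqrt{|b|}$ for $b<0$. The cyclic order attains these values.*

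(ii) *Let $b>0$. If the first free pair has positive product, MBI eventually becomes cyclic and has rate $\mu(b)$. If it has negative product, the rate is at most $\sqrt{b(1-b)}$, and for almost every such starting point it equals*
$$\sqrt b\;e^{-h(b)/2}. \tag{3.2}$$

(iii) *Let $b<0$. There are $\beta<\sqrt{|b|}$ and $L$ such that every MBI sequence satisfies $\|\mathbf x_n\|\le L\beta^n\|\mathbf x_0\|$.*

*Proof.* (i) Under the cyclic order, successive new coordinate values obey $z_{n+1}=b(z_n+z_{n-1})$. The largest characteristic root has the stated modulus. The matching lower bounds follow from Lemma 2.3 and Proposition 2.2, applied to periodic orders.

For the remaining parts, let $\mathbf x\in H_k$, so that $x^k=b(x^i+x^j)$, and let $\mathbf r=A_b\mathbf x$. Updating block $i$ improves $f$ by $(r^i)^2/2$, and
$$(r^i)^2-(r^j)^2=(1+b)^2(1-2b)\big((x^i)^2-(x^j)^2\big).$$
Thus MBI updates the free coordinate of larger modulus. If we sort the free pair as $(p,q)$ with $|p|\ge|q|$, one step is
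$$(p,q)\mapsto\big(q,\ b(p+q)\big),\quad\text{followed by sorting.} \tag{3.3}$$

(ii) Suppose that the signs agree. Put $t=q/p$ and $t_*=b/(1-b)<1$. If $t<t_*$, the next ratio is $t/(b(1+t))>t/t_*$, so eventually $t\ge t_*$. In that case the next ratio is $b(1+t)/t\in[2b,1]$, and $2b>t_*$. From then on the older free coordinate is strictly larger, and the order is cyclic. Positive solutions of the recurrence in (i) have rate $\mu(b)$.

If the signs differ, let $p\ge q\ge0$ now denote the moduli. The new moduli are $q$ and $q'=b(p-q)$, and the product of the pair stays nonpositive. Set
$$U=(1-b)p+bq,\qquad V=bp+(1-b)q,\qquad u=bU/V\in[b,1-b].$$
Direct calculation gives $bq+(1-b)q'=uV$ and $(1-b)q+bq'=(1-u)V$. The new values $U'\ge V'$ are these two numbers in decreasing order. Hence
$$U'V'=b(1-u)\,UV,\qquad u'=T(u):=b\,\frac{\max(u,1-u)}{\min(u,1-u)}. \tag{3.4}$$
Since $\sqrt{UV}$ is comparable to $\|\mathbf x\|$, the rate is at most $\sqrt{b(1-b)}$.

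The map $T$ sends each half of $[b,1-b]$ onto the whole interval. In the coordinate $\log u$, its derivative has modulus $1/(1-u)\ge1/(1-b)>1$. The two preimages of a point have the form $u$ and $1-u$, so the reciprocals of these moduli sum to one. Thus the measure $du/u$ is invariant.

A map of a compact interval with finitely many uniformly expanding $C^2$ branches, each onto, has a unique absolutely continuous invariant probability measure, and this measure is ergodic [4, Chapter V.2]. By Birkhoff's theorem, the averages of $-\log(1-u_n)$ converge to $h(b)$ for almost every initial $u$. The initial $u$ is a nonconstant, piecewise fractional linear function of a ratio of two coordinates of $\mathbf x_0$. Hence the exceptional starting points form a null set, and (3.4) yields (3.2).

(iii) Put $c=-b\in(0,1)$. The form $Q(p,q)=cp^2+cpq+q^2$ is positive definite, and
$$Q\big(q,-c(p+q)\big)=c\,Q(p,q),\qquad Q(q,p)-Q(p,q)=(1-c)(p^2-q^2).$$
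Sorting therefore selects the smaller of the two values of $Q$. Each step multiplies $Q$ of the sorted pair by at most $c$, with equality exactly when $|q|\ge c|p+q|$.

While equality holds, the ratios $t_n=q/p\in[-1,1]$ are nonzero and obey $t_{n+1}=-c(1+t_n)/t_n$. Their signs alternate, and for $t_n>0$,
$$t_{n+2}=-c+\frac{t_n}{1+t_n}<t_n-c.$$
So there is $N=N(c)$ such that equality cannot hold in $N$ consecutive steps. The set of $N$-step runs from pairs with $Q=1$ is compact. Hence every such run multiplies $Q$ by at most a fixed number smaller than $c^N$, which proves (iii). ∎

By Rokhlin's formula, $h(b)$ is the entropy of $T$. The branch of $T$ records whether MBI continues the cycle or turns back, so (3.2) expresses the rate through the entropy of the block sequence. Computing rates by renormalization and ergodic theory is the method of [11]. Explicit invariant densities for fractional linear maps with two branches are well known; see [6, 12].

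As $b\uparrow\frac12$ we have $\check\rho(A_b)\to1$, while MBI has rate at most $\frac12$ on the open cone $\mathcal O$. With Proposition 2.1 we arrive at the following.

**COROLLARY 3.3.** *Let $\Gamma_d$ be the smallest constant such that, for all strictly convex quadratics with $d$ blocks of any sizes, MBI has rate at least $\check\rho/\Gamma_d$ from almost every point. Then $\Gamma_3=2$, and $2\le\Gamma_d\le d-1$ for $d>3$. Already for three scalar blocks, the speed-up over $\check\rho$ attained on open sets of starting points is unbounded.*

For $d>3$, use $A_b\oplus I$. Each additional coordinate is updated at most once by MBI, and adding these coordinates cannot decrease $\check\rho$.

## 4. Robust separation for any number of blocks

The bisection examples use an exact symmetry. We now turn to statements that hold for open sets of Hessians.

**4.1. A perturbation lemma.** The following lemma replaces linearization. Let $A$ be positive definite and $H=\bigcup_iH_i$.

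**LEMMA 4.1.** *Let $K\subseteq H$ be a nonzero closed cone, and let $\nu$ be a continuous, positively homogeneous function on $\mathbb R^d$ that is positive on $K\setminus\{0\}$. Let $0\le\alpha<\beta<1$ and $N\ge1$. Suppose that every $N$-step MBI run for $q_A$ from any $\mathbf x\in K\setminus\{0\}$ ends at a nonzero point $\mathbf x'$ in the interior of $K$ relative to $H$, with*
$$\alpha^N\nu(\mathbf x)<\nu(\mathbf x')<\beta^N\nu(\mathbf x). \tag{4.1}$$
*Then there are an open cone $\mathcal K\supseteq K\setminus\{0\}$ and a neighborhood $\mathcal N$ of $A$ with the following property. If $f$ is $C^2$, $\nabla f(\mathbf x_*)=0$, and $\nabla^2f(\mathbf x_*)\in\mathcal N$, then all MBI sequences starting in $\mathbf x_*+\mathcal K$ sufficiently near $\mathbf x_*$ have rate in $[\alpha,\beta]$. If $K=H$, the upper bound holds for all starting points sufficiently near $\mathbf x_*$.*

*Proof.* Take $\mathbf x_*=0$. Consider functions $f_m$ whose Hessians at the critical point $0$ tend to $A$. Let $\mathbf z_m\ne0$ be small enough, depending on $f_m$, and suppose $\mathbf z_m/\|\mathbf z_m\|\to\mathbf u$. Then $N$-step MBI runs for $f_m$ from $\mathbf z_m$, divided by $\|\mathbf z_m\|$, have a subsequence converging to an MBI run for $q_A$ from $\mathbf u$. To see this, pass to a subsequence with a common word. Expand the block updates to first order and $f_m$ to second order. The non-strict inequalities defining the greedy choices pass to the limit.

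Let $\mathcal K=\{\mathbf x\ne0:\operatorname{dist}(\mathbf x/\|\mathbf x\|,K)<\epsilon\}$. First apply the preceding observation with $f_m=q_A$. Since endpoints lie in $H$, it shows that for small $\epsilon$ every run from $\overline{\mathcal K}\setminus\{0\}$ ends in $K\setminus\{0\}$ and satisfies (4.1). We may also assume that $\nu$ is comparable to the norm on $\overline{\mathcal K}$.

Fix this $\epsilon$ and apply the observation again. It shows that for Hessians near $A$, every run for $f$ from a sufficiently small point of $\mathcal K$ ends in the open set $\mathcal K$ and satisfies (4.1). Monotonicity of $f$ keeps the iterates small and controls the intermediate steps, so iteration gives the claim.

If $K=H$, the first update lands on a hypersurface $\{\partial_if=0\}$ whose tangent plane at $0$ is close to $H_i$. After shrinking $\mathcal N$, it therefore lands in $\mathcal K\cup\{0\}$. ∎

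**4.2. An advantage from every starting point.** Let $d\ge3$, $0<\delta<1$, $c=1-\delta$, and
$$C=\delta I+c\,\mathbf 1\mathbf 1^T.$$
This matrix is a standard test case for cyclic and random orders [8, 14]. Since $a(C)=c$, Proposition 2.2 bounds the almost-everywhere rates of predetermined orders below by $c^{1/(d-1)}$.

For $\mathbf x\in H_i$ we have $(C\mathbf x)^j=\delta(x^j-x^i)$. Regard the coordinates as points on a line. Then MBI has a simple description: *the point farthest from the last moved point travels the fraction $\delta$ of the way towards it.*

**THEOREM 4.2.** *Assume that $d=3$ or $\delta\le1/20$. There are $\beta<1$ and a neighborhood $\mathcal N$ of $C$ such that, for every $C^2$ function with a critical point $\mathbf x_*$ whose Hessian lies in $\mathcal N$,*

(i) *every MBI sequence starting sufficiently near $\mathbf x_*$ has rate at most $\beta$;*

(ii) *each predetermined order has rate at least $a(\nabla^2f(\mathbf x_*))^{1/(d-1)}>\beta$ from almost every nearby point.*

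*Consequently, for almost every nearby starting point, the order chosen by MBI is not eventually periodic.*

*Proof.* It suffices to prove a bound $\|\mathbf x_n\|\le L\beta_0^n\|\mathbf x_0\|$ for MBI on $q_C$, with $\beta_0<c^{1/(d-1)}$. Indeed, we can then choose $\beta$ between these two numbers and apply Lemma 4.1 with $K=H$, $\nu=\|\cdot\|_C$, $\alpha=0$, and large $N$. Endpoints are nonzero because $P_j$ is injective on $H_i$ when $c\neq0$. Part (ii) follows from Proposition 2.2 and continuity of $a(\cdot)$. The last claim follows because there are only countably many eventually periodic orders.

For $d=3$ the required bound is Theorem 3.2(iii). Now let $\delta\le1/20$. For $\mathbf x\in H_i$, write $R$ for the range of the coordinates, $\sigma$ for their sum, and $\bar x=\sigma/d$. The equation of $H_i$ reads $(c+\delta/d)\sigma=-\delta(x^i-\bar x)$, so
$$\|\mathbf x\|_C^2=\delta\sum_j(x^j-\bar x)^2+(c+\delta/d)\sigma^2\le\delta R^2\Big(\frac d4+\frac\delta c\Big).$$

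For $n\ge2$, the point moved last was an extreme point of $\mathbf x_{n-1}$, and it moved by at most $\delta R_{n-1}$. Its distance to the opposite extreme is thus at least $cR_{n-1}\ge cR_n$. The next step therefore decreases $\|\mathbf x_n\|_C^2$ by at least $\delta^2c^2R_n^2$, which gives
$$\|\mathbf x_{n+1}\|_C^2\le(1-\kappa)\|\mathbf x_n\|_C^2,\qquad\kappa=\frac{4\delta c^2}{d+4\delta/c}.$$
For $d\ge3$ and $\delta\le1/20$ we have $2c^3(d-1)>d+4\delta/c$. Hence
$$1-\kappa<1-\frac{2\delta}{c(d-1)}\le c^{2/(d-1)},$$
and we may take $\beta_0=\sqrt{1-\kappa}$. ∎

As $\delta\to0$, the speed-up guaranteed for $q_C$ by this proof tends to $2(d-1)/d$.

**4.3. Coexisting rates.** On smaller open sets the advantage grows with $d$.

**THEOREM 4.3.** *Let $\delta\le1/(20d)$ and $1\le k\le d/2$. There is a nonempty open cone $\mathcal K_k$ with the following property. For every $C^2$ function with a critical point $\mathbf x_*$ whose Hessian is sufficiently close to $C$, all MBI sequences starting in $\mathbf x_*+\mathcal K_k$ sufficiently near $\mathbf x_*$ have a rate $\rho$ satisfying*
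$$1-\rho^2=\frac{\delta d}{k(d-k)}\,(1+\vartheta),\qquad|\vartheta|\le7d\delta.$$

*Proof.* Split the indices into sets $I$ and $J$ of sizes $k$ and $d-k$. Let $D$ be the mean of the coordinates in $I$ minus the mean of those in $J$, and put
$$S_I=\sum_{j\in I}\big(x^j-\min_{l\in I}x^l\big),\qquad S_J=\sum_{j\in J}\big(\max_{l\in J}x^l-x^j\big).$$
With $\eta=2d\delta\le1/10$, let $K$ consist of the points of $\bigcup_{i\in J}H_i$ satisfying $S_I,S_J\le\eta D$. This is a closed cone. It contains nonzero vectors that are constant on each of $I$ and $J$. Also $D>0$ on $K\setminus\{0\}$, because $\mathbf 1\notin H$.

For $\mathbf x\in K\setminus\{0\}$, both clusters have width at most $\eta D$, and distances between the clusters lie in $[(1-2\eta)D,(1+2\eta)D]$. Thus MBI lowers a maximal point of $I$ by some $s_1\le1.2\,\delta D\le\eta D$. Afterwards the widths are still at most $\eta D$, and distances between the clusters are at least $(1-3\eta)D$. So MBI next raises a minimal point of $J$ by some $s_2$. We obtain
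$$s_1,s_2\in[(1-3\eta)\delta D,\,(1+3\eta)\delta D],\qquad D'=D-\frac{s_1}k-\frac{s_2}{d-k}\ge(1-2.6\,\delta)D. \tag{4.2}$$

If the width of $I$ was at least $s_1$, its minimum is unchanged, and
$$S_I'=S_I-s_1\le(\eta-0.7\,\delta)D<\eta D'.$$
Otherwise the moved point becomes the minimum, and $S_I'\le(k-1)s_1\le0.65\,\eta D<\eta D'$. The same estimates hold for $J$.

The endpoint lies in no $H_i$ with $i\in I$, since the clusters are separated. It is therefore interior to $K$ relative to $H$. Apply Lemma 4.1 with $N=2$ and $\nu=D$, using (4.2) and $3\eta<7d\delta$. ∎

For small $\delta$, a single Hessian thus supports $\lfloor d/2\rfloor$ disjoint ranges of rates, each on an open set. For $k=1$ we have $-\log\rho\sim\delta d/(2(d-1))$, whereas $-\log c^{1/(d-1)}\sim\delta/(d-1)$. Given $\epsilon>0$, the speed-up over every predetermined order is therefore at least $d/2-\epsilon$, provided $\delta$ is small and the Hessian is close enough to $C$.

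## 5. Consequences for best rank-one approximation

As explained in [9, Section 4.1], best rank-one approximation of a tensor $\mathcal F$ amounts to maximizing its multilinear form $F$ over a product of unit spheres. We consider tensors of format $2\times\cdots\times2$. The spheres are then circles, so the blocks are one-dimensional. Block maximizers are unique and continuous wherever $F>0$, so near a maximum they agree with the local responses. In this section $x^i_1,x^i_2$ denote the two entries of $x^i$.

**5.1. Open sets of tensors.** Consider the multilinear form
$$F=c\,\operatorname{Re}\prod_{i=1}^d(x^i_1+\mathrm i\,x^i_2)+\delta\prod_{i=1}^dx^i_1 .$$
For $x^i=(\cos t_i,\sin t_i)$ it equals $c\cos(\sum_it_i)+\delta\prod_i\cos t_i$. Its maximum is $1$, attained only at $\mathbf t=0$ and at the sign changes that represent the same rank-one tensor. The Hessian of $-F$ at $0$ is $C$. A nondegenerate maximum persists under perturbation, and its Hessian varies continuously. This proves the following.

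**THEOREM 5.1.** *For each $d\ge3$ and each $\delta$ admissible in Theorem 4.2 or 4.3, there is a nonempty open set of tensors of order $d$ and format $2\times\cdots\times2$ for which the conclusions of that theorem hold at the best rank-one approximation.*

For these tensors, the local advantage of MBI over ALS cannot be removed by any predetermined reordering of ALS.

**5.2. Bisection near the perturbation threshold.** For $0<b<\frac12$, let $\mathcal F_b$ be the tensor of
$$F_b=x^1_1x^2_1x^3_1+b\,(x^1_1x^2_2x^3_2+x^1_2x^2_1x^3_2+x^1_2x^2_2x^3_1).$$

**THEOREM 5.2.** *The tensor $e_1\otimes e_1\otimes e_1$ is a best rank-one approximation of $\mathcal F_b$. Each predetermined order has rate at least $\mu(b)$ from almost every point near $(e_1,e_1,e_1)$. MBI has rate at most $\frac12$ on an open set of starting points accumulating at $(e_1,e_1,e_1)$.*

*Proof.* Write $x^i=(1,y^i)/\sqrt{1+(y^i)^2}$. If two of the $y^i$ equal $y,z\in(-1,1)$, the optimal third value and the square of the resulting objective are
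$$g(y,z)=\frac{b(y+z)}{1+byz},\qquad G(y,z)=\frac{(1+byz)^2+b^2(y+z)^2}{(1+y^2)(1+z^2)}.$$
The formula for $G$ holds for all real $y,z$. Its numerator is at most $1+(b+2b^2)(y^2+z^2)+b^2y^2z^2$, so $G\le1$. This proves optimality.

On $(-1,1)^2$ we have $\partial_yg=b(1-bz^2)/(1+byz)^2>0$ and $|g|<1$. Lemma 2.3 gives the lower bound.

Let the free pair be $(p,-q)$ with $1>p\ge q\ge0$ and $bpq<1-2b$, and put $z=g(p,-q)$. Expanding gives
$$G(-q,z)-G(p,z)=\frac{(1+b)^2(p^2-q^2)(1-2b-bpq)}{(1-bpq)(1+p^2)(1+q^2)(1+z^2)}.$$
So MBI updates the coordinate holding $p$, up to symmetry when $p=q$. Moreover,
$$0\le z=\frac{b(p-q)}{1-bpq}\le\frac{p-q}2.$$
The new pair $(-q,z)$ satisfies the same conditions up to symmetry, and $q+z\le(p+q)/2$. Hence the rate is at most $\frac12$.

Finally, the Hessian of $-F_b$ at $\mathbf y=0$ is $A_b$. By Theorem 3.1 and Taylor expansion, the first choice at $(s,-s,3s)$ is uniquely the third block for small $s>0$. A neighborhood of each such point therefore enters the region just described. ∎

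The relative distance of $\mathcal F_b$ to the rank-one tensors is $\sqrt{3b^2/(1+3b^2)}$. As $b\uparrow\frac12$ it increases to $\sqrt{3/7}$, which is exactly the threshold in the sufficient condition [9, (4.10)] for $d=3$. As this threshold is approached, every predetermined order becomes arbitrarily slow almost everywhere near the solution, while MBI keeps rate at most $\frac12$ on an open set that depends on $b$.

All rates above count block updates, and a serial MBI step costs up to $d-1$ block solves. The separations in Theorems 3.1 and 5.2 are unbounded and survive this cost, whereas the guarantees of Section 4 need not. We have not determined $\Gamma_d$ for $d\ge4$. In particular, we do not know whether MBI can ever gain more than the factor two supplied by bisection.
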